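\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\wm}{\mathcal{W}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\en}[1]{\langle #1\rangle}

\title{The Bou\'e--Dupuis formula and a sharp threshold for the exponential integrability of drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

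\begin{document}
\maketitle

\begin{abstract}
The Bou\'e--Dupuis formula expresses $\log\ex[e^{F(B)}]$, where $B$ is a $d$-dimensional Brownian motion, as a supremum over drifts $v$ adapted to $B$. Hariya and Watanabe (2021) proved it when $e^{F(B)}$ and $F(B)$ are integrable, and showed that bounded drifts then suffice. We allow any measurable $F$ with values in $[-\infty,\infty]$ and determine how large the drifts must be. Let $p_F\in[0,1]$ be the supremum of the orders $p\le1$ for which the negative part of $F(B)$ has a finite moment. We prove that the supremum over drifts with $\ex\exp(\frac{\kappa}{2}\int_0^\infty|v_t|^2dt)<\infty$ equals $\log\ex[e^{F(B)}]$ if $\kappa<(1-\sqrt{p_F})^{-2}$, and equals $-\infty$ if $\kappa>(1-\sqrt{p_F})^{-2}$. At the threshold it takes one of these two values. For real-valued $F$, we also find the weakest condition on the law of $F(B)$ under which drifts of bounded energy suffice, and the critical order of logarithmic moments for drifts satisfying Novikov's condition.
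\end{abstract}

\section{Introduction}

Let $B=\{B_t\}_{t\ge0}$ be a standard Brownian motion in $\R^d$. The formula of Bou\'e and Dupuis \cite{bd} asserts that
\begin{equation}\label{bd}
\log\ex\bigl[e^{F(B)}\bigr]=\sup_v\ex\left[F\left(B+\int_0^\cdot v_t\,dt\right)-\frac12\int_0^\infty|v_t|^2dt\right],
\end{equation}
where $v$ ranges over processes adapted to $B$ whose energy $\int_0^\infty|v_t|^2dt$ is integrable. They proved it for bounded measurable functionals on a finite time interval; the case $F(B)=f(B_1)$ is also due to Borell \cite{bor}. Infinite-dimensional versions are found in \cite{bud,zha}, and the infinite time interval is treated by Lehec \cite{leh}. Applications often require the supremum to be taken over a smaller class of drifts. In large deviation theory, for instance, one uses drifts whose energy is bounded by a constant; see the survey \cite{bu}.

Unbounded functionals, which arise in quantum field theory \cite{bg}, were considered by \"Ust\"unel \cite{ust} and Hariya \cite{har}. Their hypotheses were weakened by Hariya and Watanabe \cite[Theorem~1.1]{hw} to
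\[
\text{(A1)}\quad\ex\bigl[e^{F(B)}\bigr]<\infty,\qquad\qquad\text{(A2)}\quad\ex[F_-(B)]<\infty,
\]
where $F_-=\max\{-F,0\}$. Under these conditions bounded drifts suffice \cite[Corollary~2.1]{hw}. Whether (A2) can be removed was left open in \cite[Remark~2.3(1)]{hw}. Infinite costs are allowed by Bierkens and Kappen \cite{bk}, who optimize over changes of measure, and a version for lower semicontinuous costs appears in \cite{ottw}. Recently Criens, Hartmann and Kupper \cite{chk} obtained a multiplicative analogue of \eqref{bd} for $L^p$-norms, $p\ge1$, of arbitrary nonnegative functionals; there the energy of the drift is only required to be finite almost surely.

When (A2) fails, the drift has to keep the path away from the region where $F$ is very negative, and a small drift may be unable to do so. Our purpose is to prove \eqref{bd} without (A1) and (A2), and to determine which exponential moments of the energy are compatible with it.

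We first fix notation. Let $\{\cF^B_t\}$ be the natural filtration of $B$, augmented by the null sets of the underlying probability measure $\pr$. A \emph{drift} is an $\R^d$-valued $\{\cF^B_t\}$-progressively measurable process $v$. We write
\[
\en{v}_t=\int_0^t|v_s|^2ds,\qquad\en{v}=\en{v}_\infty,\qquad B^v=B+\int_0^\cdot v_s\,ds,
\]
and consider the following classes of drifts:
\begin{align*}
\V&=\{v;\ \ex\en{v}<\infty\},\\
\V_\kappa&=\{v;\ \ex[e^{\kappa\en{v}/2}]<\infty\},\qquad0<\kappa<\infty,\\
\V_\infty&=\{v;\ \en{v}\le N\text{ a.s.\ for some constant }N\},\\
\V_{b,0}&=\{v;\ |v_t|\le N\ind_{[0,N]}(t)\ \ dt\otimes\pr\text{-a.e.\ for some constant }N\}.
\end{align*}
Thus $\V_{b,0}\subset\V_\infty\subset\V_\kappa\subset\V$, and $\V_1$ is the class given by Novikov's condition.

Let $\W$ be the space of continuous paths $w:[0,\infty)\to\R^d$ with $w(0)=0$, with its Borel $\sigma$-field and the Wiener measure $\wm$. Let $F:\W\to[-\infty,\infty]$ be measurable. We call $v\in\V$ \emph{admissible} if $\ex[F_-(B^v)]<\infty$. Put
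\[
J_F(v)=\ex[F(B^v)]-\tfrac12\ex\en{v}
\]
for admissible $v$, and $J_F(v)=-\infty$ otherwise. For $\cC\subset\V$, put $S_F(\cC)=\sup_{v\in\cC}J_F(v)$. We say that \emph{the formula holds on} $\cC$ if $S_F(\cC)=\log\ex[e^{F(B)}]$ in $[-\infty,\infty]$. Finally, with $\sup\emptyset=0$, define
\[
p_F=\sup\Bigl\{p\in(0,1];\ \int_\W F_-^p\,d\wm<\infty\Bigr\},\qquad\kappa_F=\frac1{(1-\sqrt{p_F})^2}\in[1,\infty].
\]
Our main result is the following.

\begin{thm}\label{main}
Let $F:\W\to[-\infty,\infty]$ be measurable.

\noindent{\rm(i)} For $0<\kappa<\infty$,
\[
S_F(\V_\kappa)=\begin{cases}\log\ex\bigl[e^{F(B)}\bigr]&\text{if }\kappa<\kappa_F,\\-\infty&\text{if }\kappa>\kappa_F.\end{cases}
\]

\noindent{\rm(ii)} Let $\cC$ be $\V_{b,0}$ or one of the classes $\V_\kappa$, $0<\kappa\le\infty$. If $\cC$ contains an admissible drift, then the formula holds on $\cC$. Otherwise $S_F(\cC)=-\infty$.
\end{thm}

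\begin{rem}
(1) We will see that $S_F(\V)\le\log\ex[e^{F(B)}]$ for every $F$. Hence the formula passes from a class to any larger subclass of $\V$. Under (A2) the zero drift is admissible, so (ii) contains Theorem~1.1 and Corollary~2.1 of \cite{hw}.

\noindent(2) Since $\kappa_F\ge1$, the formula holds on $\V_\kappa$ for every $\kappa<1$, and hence on $\V$, with no assumption on $F$. In particular the question in \cite{hw} has a positive answer.

\noindent(3) The threshold depends only on the law of $F_-(B)$, although it concerns adapted controls of a path-dependent functional. At $\kappa=\kappa_F$ both alternatives in (ii) occur; see Remark~\ref{rend}(1).

\noindent(4) If $F$ depends only on the path up to time $1$, replacing $v$ by $v\ind_{[0,1]}$ preserves each class and does not decrease $J_F$. So the theorem also holds on the time interval $[0,1]$.
\end{rem}

The two ends of the scale, $\kappa=1$ and $\kappa=\infty$, are governed by finer conditions than $L^p$-integrability. Let $\cG$ be the set of nondecreasing concave $C^2$-functions $g:[0,\infty)\to[0,\infty)$ with $\int_0^\infty g'(y)^2dy<\infty$. For example, $g(y)=(1+y)^\lambda$ belongs to $\cG$ if $0\le\lambda<1/2$. For real-valued $F$ we introduce the condition
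\[
\text{(A3)}\quad\int_\W(1+F_-)\exp\bigl\{-g\bigl(\log(1+F_-)\bigr)\bigr\}\,d\wm<\infty\quad\text{for some }g\in\cG,
\]
which is strictly weaker than (A2).

\begin{thm}\label{ends}
Let $F:\W\to\R$ be measurable.

\noindent{\rm(i)} The formula holds on $\V_1$ if $\log(1+F_-)\in L^\lambda(\wm)$ for some $\lambda>1/2$. It fails on $\V_1$ if $\log(1+F_-)\notin L^\lambda(\wm)$ for some $0<\lambda<1/2$.

\noindent{\rm(ii)} The formula holds on $\V_\infty$ for all functionals having the same law as $F$ under $\wm$ if and only if $F$ satisfies {\rm(A3)}.

\noindent{\rm(iii)} The formula holds on $\V_{b,0}$ for all functionals having the same law as $F$ under $\wm$ if and only if $F$ satisfies {\rm(A2)}.
\end{thm}

The paper is arranged as follows. Section~\ref{sproof} proves Theorem~\ref{main}. Subsections~\ref{slb} and \ref{sub} give the lower and upper bounds for $\log\ex[e^{F(B)}]$, and Subsection~\ref{sth} locates the threshold. In Section~\ref{sapp} we apply these results to obtain Theorem~\ref{ends}.

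\medskip
We write $w$ also for the coordinate process on $\W$, $w^1$ for its first component, and $\cB_t=\sigma(w(s),s\le t)$. In stochastic calculus this filtration is completed under the measure in use. The notation $\en{u}$ applies also to progressively measurable processes $u$ on $\W$. For such $u$, and for a drift $v$ of a.s.\ finite energy, we set
\[
\cE_t(u)=\exp\Bigl(\int_0^tu\cdot dw-\frac12\en{u}_t\Bigr),\qquad\Lambda^v_t=\exp\Bigl(-\int_0^tv\cdot dB-\frac12\en{v}_t\Bigr),
\]
and $\Lambda^v=\Lambda^v_\infty$. If $v\in\V_1$, the theorems of Novikov and Girsanov \cite[Chapter~VIII]{ry} show that $\Lambda^v\pr$ is a probability measure under which $B^v$ is an $\{\cF^B_t\}$-Brownian motion. In particular, for measurable $\varphi:\W\to[0,\infty]$,
\begin{equation}\label{gir}
\ex[\Lambda^v\varphi(B^v)]=\int_\W\varphi\,d\wm,\qquad v\in\V_1.
\end{equation}

\section{Proof of Theorem~\ref{main}}\label{sproof}

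The relative entropy of a probability measure $\mu$ on $\W$ is $H(\mu\mid\wm)=\int\log(d\mu/d\wm)\,d\mu$ if $\mu\ll\wm$, and $\infty$ otherwise. We use two known facts, which go back to F\"ollmer \cite{fol}; see \cite[Proposition~1, Theorem~2 and its proof]{leh}.

\begin{lem}\label{lfol}
{\rm(i)} If $v\in\V$ and $\nu$ is the law of $B^v$, then $H(\nu\mid\wm)\le\frac12\ex\en{v}$.

\noindent{\rm(ii)} Let $\mu\ll\wm$ be a probability measure. There is a progressively measurable $u$, unique $dt\otimes\mu$-a.e., such that $\en{u}<\infty$ $\mu$-a.s.\ and $\beta=w-\int_0^\cdot u_s\,ds$ is a Brownian motion of the canonical filtration under $\mu$. The density martingale of $\mu$ equals $\cE(u)$ before its first zero, and
\[
\frac{d\mu}{d\wm}=\exp\Bigl(\int_0^\infty u\cdot d\beta+\frac12\en{u}\Bigr)\quad\mu\text{-a.s.},\qquad H(\mu\mid\wm)=\frac12\int_\W\en{u}\,d\mu.
\]
\end{lem}

We call $u$ the \emph{F\"ollmer drift} of $\mu$.

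\subsection{Lower bound}\label{slb}

This part is the usual entropy argument, as in \cite{leh,hw}.

\begin{prop}\label{plb}
For every measurable $F:\W\to[-\infty,\infty]$, we have $\log\ex[e^{F(B)}]\ge S_F(\V)$.
\end{prop}

\begin{proof}
Let $v$ be admissible and let $\nu$ be the law of $B^v$. By Lemma~\ref{lfol}(i), $\nu$ has a density $\rho$, and $\log\rho\in L^1(\nu)$. The same lemma and Jensen's inequality give
\[
J_F(v)\le\int_\W(F-\log\rho)\,d\nu\le\log\int_{\{\rho>0\}}e^F\,d\wm.\qedhere
\]
\end{proof}

\subsection{Upper bound}\label{sub}

Here we show that a single admissible drift yields an upper bound within its own class.

\begin{prop}\label{pub}
Let $\cC$ be as in Theorem~\ref{main}{\rm(ii)}, and let $a\in\cC$ be admissible. Then
\[
\log\ex\bigl[\Lambda^ae^{F(B^a)}\bigr]\le S_F(\cC).
\]
\end{prop}

The equation $dX=dB+u(X)\,dt$ associated with a F\"ollmer drift need not have a strong solution \cite{tsi}, so $u$ does not directly give a drift in our sense. The next lemma replaces $u$ by a step process, with errors that are bounded almost surely.

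\begin{lem}\label{lreal}
Let $\mu\ll\wm$ be a probability measure with F\"ollmer drift $u$. Let $\alpha$ be progressively measurable with $\en{\alpha}<\infty$ $\mu$-a.s., and let $\ve>0$. There are a probability measure $\nu$ equivalent to $\mu$, with F\"ollmer drift $\tilde u$, and a drift $v$ such that:

\noindent{\rm(a)} $e^{-\ve}\le d\nu/d\mu\le e^\ve$ and $|\en{\tilde u+\alpha}-\en{u+\alpha}|\le\ve$, $\mu$-a.s.;

\noindent{\rm(b)} $B^v$ has law $\nu$, and $v=\tilde u(B^v)$;

\noindent{\rm(c)} $\frac{d\nu}{d\wm}(B^v)=1/\Lambda^v$ a.s., and $H(\nu\mid\wm)=\frac12\ex\en{v}$;

\noindent{\rm(d)} if $|u_t|\le N\ind_{[0,N]}(t)$ for a constant $N$, then $v\in\V_{b,0}$.
\end{lem}

\begin{proof}
\emph{Step 1: construction of $\tilde u$.} We work under $\mu$, with $\beta$ as in Lemma~\ref{lfol}. Call a process elementary if it is a finite sum $\sum_j\xi_j\ind_{[t_j,t_{j+1})}$ with deterministic times $t_j$ and bounded $\cB_{t_j}$-measurable $\xi_j$. By localization and the density of such processes \cite[Section~3.2]{ks}, there are elementary $u^k$ with $\en{u^k-u}\to0$ in probability. In the situation of (d), we can take $|u^k_t|\le N\ind_{[0,N]}(t)$ by truncation. The processes
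\[
D^k_t=\sup_{s\le t}\Bigl|\int_0^s(u^k-u)\cdot d\beta\Bigr|+\en{u^k-u}_t+\int_0^t\bigl||u^k_s+\alpha_s|^2-|u_s+\alpha_s|^2\bigr|\,ds
\]
are continuous, adapted and nondecreasing, and $D^k_\infty\to0$ in probability. Put $\ve_k=2^{-k-1}\ve$. Passing to a subsequence, we may assume that $\mu(D^k_\infty\ge\ve_k)\le2^{-k}$ for all $k\ge1$. Then almost surely $D^k_\infty<\ve_k$ for some $k$. Define
\[
\ell_t=\min\{k\ge1;\ D^k_t<\ve_k\},\qquad\tilde u_t=u_t^{\ell_t}.
\]
Almost every path of $\ell$ is bounded, nondecreasing and right-continuous. Thus $\tilde u$ is adapted, and its paths are right-continuous step functions with finitely many steps.

The set $\{t;\ \ell_t=k\}$ is an interval, possibly empty, on which $D^k<\ve_k$. Summing over these intervals, and using $\sum_k2\ve_k=\ve$, we get
\[
\Bigl|\int_0^t(\tilde u-u)\cdot d\beta\Bigr|+\en{\tilde u-u}_t\le\ve\quad(t\le\infty),\qquad|\en{\tilde u+\alpha}-\en{u+\alpha}|\le\ve.
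\]
Hence the stochastic exponential $R$ of $\int(\tilde u-u)\cdot d\beta$ is a martingale with values in $[e^{-\ve},e^\ve]$. The measure $\nu=R_\infty\mu$ satisfies (a). By Girsanov's theorem,
\[
\Psi(w):=w-\int_0^\cdot\tilde u_s(w)\,ds
\]
is a Brownian motion under $\nu$. So $\tilde u$ is the F\"ollmer drift of $\nu$.

\emph{Step 2: $w$ is adapted to $\Psi(w)$.} For each $k$ and each rational $s$, choose a version of $D^k_s$ measurable for the uncompleted $\sigma$-field $\cB_s$. Let $\W_0$ be a Borel set of full $\mu$-measure on which the $D^k$ start at $0$, have the path properties used above, and agree with these versions. Set $\tilde u=0$ off $\W_0$. Then $\Psi$ is Borel.

Suppose that $w,w'\in\W_0$ agree on $[0,r]$. By continuity, $D^k(w)=D^k(w')$ on $[0,r]$ for every $k$, and so $\tilde u(w)=\tilde u(w')$ on $[0,r]$. Both step functions are constant on a right neighbourhood of $r$. They therefore agree on $[0,r+\eta)$ for some $\eta>0$.

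Now let $w,w'\in\W_0$ satisfy $\Psi(w)=\Psi(w')$ on $[0,t]$. Let $r\le t$ be the largest time such that $w=w'$ on $[0,r]$. If $r<t$, the preceding paragraph and the identity $w=\Psi(w)+\int_0^\cdot\tilde u_s(w)\,ds$ show that $w=w'$ beyond $r$, a contradiction. Hence $w=w'$ on $[0,t]$.

It follows that, for a Borel set $A\subset\R^d$, the images of $\W_0\cap\{w(t)\in A\}$ and $\W_0\cap\{w(t)\notin A\}$ under $w\mapsto\Psi(w)|_{[0,t]}$ are disjoint. They are analytic, so a Borel set separates them, by Lusin's theorem \cite[Theorem~14.7]{kec}. Thus $w(t)$ is $\nu$-a.s.\ a Borel function of $\Psi(w)|_{[0,t]}$.

\emph{Step 3: conclusion.} By Step~2 there is a Borel map $\Xi:\W\to\W$ with $w=\Xi(\Psi(w))$ $\nu$-a.s. Put $X=\Xi(B)$. The pair $(B,X)$ has the law of $(\Psi(w),w)$ under $\nu$. Hence $X$ is $\{\cF^B_t\}$-adapted, has law $\nu$, and satisfies $X=B+\int_0^\cdot\tilde u_s(X)\,ds$. The process $v=\tilde u(X)$ is adapted and right-continuous, so it is a drift, and (b) and (d) hold. Lemma~\ref{lfol}(ii), applied to $\nu$, gives (c).
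\end{proof}

\begin{proof}[Proof of Proposition~\ref{pub}]
Write $a=\alpha(B)$, $dt\otimes\pr$-a.e., with $\alpha$ progressively measurable for the uncompleted filtration $\{\cB_t\}$. Define, $\wm$-a.e.,
\[
\mathcal{T}(w)=w+\int_0^\cdot\alpha_s(w)\,ds,\qquad\Phi=F\circ\mathcal{T}-\int_0^\infty\alpha\cdot dw-\frac12\en{\alpha}.
\]
Then $\Phi_-\in L^1(\wm)$, because $a$ is admissible, and $\int e^\Phi d\wm=\ex[\Lambda^ae^{F(B^a)}]>0$. Fix a real number $c<\log\int e^\Phi d\wm$. We will find $v\in\cC$ with $J_F(v)>c$.

For bounded probability densities $\rho$, put
\[
\Gamma_n(\rho)=\int_\W(\Phi\wedge n)\rho\,d\wm-\int_\W\rho\log\rho\,d\wm.
\]
As $\Phi\wedge n$ is integrable, $\Gamma_n$ is continuous along uniformly bounded sequences that converge in probability. Let $G_n=z_n^{-1}\exp\{(\Phi\wedge n)\vee(-n)\}$, where $z_n$ is the normalizing constant. Then $z_n\ge\int e^{\Phi\wedge n}d\wm$ and
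\[
\Gamma_n(G_n)=\log z_n-\frac{e^{-n}}{z_n}\int_\W(\Phi+n)_-\,d\wm.
\]
So we can fix $n$ with $\Gamma_n(G_n)>c$.

Let $u$ be the F\"ollmer drift of $G_n\wm$ and let $C=\sup G_n$. Then $\cE_\infty(u)=G_n$ and $\cE_t(u)\le C$ for all $t$. Define
\[
\hat u^N_t=u_t\ind_{\{|u_t|\le N,\ t+\en{\alpha}_t\le N\}}.
\]
Since $\en{\hat u^N-u}\to0$ a.s., we have $\sup_t|\cE_t(\hat u^N)-\cE_t(u)|\to0$ in probability. Let $u^N$ equal $\hat u^N$ until $\cE(\hat u^N)$ first reaches $2C$, and $0$ afterwards. The probability densities $\rho_N=\cE_\infty(u^N)$ are bounded by $2C$ and converge to $G_n$ in probability. Fix $N$ with $\Gamma_n(\rho_N)>c$. We have $\en{u^N}\le N^3$ and, by the Cauchy--Schwarz inequality, $\int_0^\infty|u^N_t||\alpha_t|\,dt\le N^2$. Hence
\begin{equation}\label{energy}
\en{u^N+\alpha}\le\en{\alpha}+N^3+2N^2.
\end{equation}

Apply Lemma~\ref{lreal} to $\rho_N\wm$ and $\alpha$, with $\ve\le1$ small. We obtain $h\in\V_{b,0}$ such that the law of $B^h$ has a bounded density $\rho$ with $\Gamma_n(\rho)>c$. Set
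\[
v=h+\alpha(B^h),\qquad\text{so that}\qquad B^v=\mathcal{T}(B^h).
\]
By \eqref{energy} and part (a) of the lemma, $\en{v}\le\en{\alpha}(B^h)+N^3+2N^2+1$. Since $\rho$ is bounded and $h\in\V_{b,0}$, the drift $v$ is admissible and belongs to $\cC$, for each choice of $\cC$.

The boundedness of $\rho$ also gives $\alpha(B^h)\in\V$. Approximating $\alpha$ by elementary processes in $L^2(dt\otimes\wm)$, we see that
\[
\int_\W\Bigl(\int_0^\infty\alpha\cdot dw\Bigr)\rho\,d\wm=\ex\int_0^\infty\alpha_t(B^h)\cdot h_t\,dt.
\]
Expanding $\en{v}$ and using part (c) of the lemma, we conclude that
\[
J_F(v)=\int_\W\Phi\rho\,d\wm-\frac12\ex\en{h}\ge\Gamma_n(\rho)>c.\qedhere
\]
\end{proof}

\subsection{The threshold}\label{sth}

We begin with $\kappa<1$. In this range a large multiple of a conditioning drift confines the path to any set of positive measure.

\begin{prop}\label{psmall}
For $0<\kappa<1$, the formula holds on $\V_\kappa$ for every measurable $F:\W\to[-\infty,\infty]$.
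\end{prop}

\begin{proof}
If $F=-\infty$ a.e., Proposition~\ref{plb} suffices. Otherwise let $A=\{F\ge-n\}$, with $n$ so large that $\wm(A)>0$. Let $M_t=\wm(A\mid\cB_t)/\wm(A)$. Write $M=\cE(\sigma)$ before the first zero of $M$, and put $\sigma=0$ afterwards. Choose $\theta>1$ with $\kappa\theta^2\le(\theta-\frac12)^2$, and set
\[
L_t=M_t^\theta\exp\bigl\{-\tfrac12\theta(\theta-1)\en{\sigma}_t\bigr\},\qquad0\le t\le\infty.
\]
This process is bounded. With $T_j=\inf\{t;\ M_t\le1/j\}$, we have $L_{t\wedge T_j}=\cE_{t\wedge T_j}(\theta\sigma)$. Moreover $L_{t\wedge T_j}\to L_t$ as $j\to\infty$: if $M_t>0$, then $T_j\ge t$ for large $j$, and if $M_t=0$, then $L_{t\wedge T_j}\le j^{-\theta}$. Thus $L$ is a bounded martingale, and $\mu=L_\infty\wm$ is a probability measure with F\"ollmer drift $\theta\sigma$.

Almost everywhere on $A$, we have $\inf_tM_t>0$ and so $\en{\sigma}<\infty$. Hence $\{L_\infty>0\}=A$ up to a null set. Since $M^{1/2}e^{\en{\sigma}/8}=\cE(\sigma/2)$ up to each $T_j$, Fatou's lemma gives $\int_AM_\infty^{1/2}e^{\en{\sigma}/8}d\wm\le1$. By the choice of $\theta$,
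\[
\int_\W e^{\kappa\en{\theta\sigma}/2}\,d\mu\le\int_AM_\infty^\theta e^{\en{\sigma}/8}\,d\wm\le\wm(A)^{1/2-\theta}.
\]

Lemma~\ref{lreal}, with $\alpha=0$ and $\ve=1$, now gives $a\in\V_\kappa$ such that the law of $B^a$ is equivalent to $\wm(\,\cdot\mid A)$. In particular $a$ is admissible. Part (c) of that lemma shows that $\ex[\Lambda^ae^{F(B^a)}]=\int_Ae^Fd\wm$. By Proposition~\ref{pub}, $S_F(\V_\kappa)\ge\log\int_Ae^Fd\wm$. Let $n\to\infty$ and use Proposition~\ref{plb}.
\end{proof}

For $\kappa\ge1$ the question is whether an admissible drift exists.

\begin{prop}\label{pth}
Let $1\le\kappa<\infty$ and $q=1-\kappa^{-1/2}$.

\noindent{\rm(i)} If $\kappa>1$ and $\V_\kappa$ contains an admissible drift, then $F_-\in L^{q^2}(\wm)$.

\noindent{\rm(ii)} If $F_-\in L^p(\wm)$ for some $p\in(q^2,1)$, then $\V_\kappa$ contains an admissible drift.
\end{prop}

For (ii) we use the following verification lemma, which will serve again in Section~\ref{sapp}. Subscripts on functions of $(x,r)$ denote partial derivatives.

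\begin{lem}\label{lver}
Let $Y\ge1$ be $\wm$-integrable. Let $\theta,\chi:[0,\infty)^2\to[0,\infty)$ be $C^1$-functions, bounded on each strip $[0,n]\times[0,\infty)$. Let $U:[0,\infty)^2\to(0,\infty)$ be a $C^2$-function with
\[
\cL U:=\tfrac12U_{xx}-\bigl(\theta+\tfrac12\bigr)U_x+\chi U_r\le0.
\]
Assume one of the following:

\noindent{\rm(a)} $0<\kappa<\infty$, $\chi=\theta^2$ and $U(x,r)\ge e^{\kappa r/2}$;

\noindent{\rm(b)} $\kappa=\infty$, $\chi=1$, $\theta$ depends only on $r$, and $\int_0^\infty\theta(r)^2dr<\infty$.

\noindent Then there is $a\in\V_\kappa$ with $\ex[U_*(\log Y(B^a))]<\infty$, where $U_*(x)=\inf_{r\ge0}U(x,r)$.
\end{lem}

\begin{proof}
Work under $\wm$, and let $x_t$ be the logarithm of the conditional expectation of $Y$ given $\cB_t$. Then $x$ is nonnegative and continuous, $x_\infty=\log Y$, and
\[
dx_t=\sigma_t\cdot dw(t)-\tfrac12|\sigma_t|^2dt
\]
for some $\sigma$ with $\en{\sigma}<\infty$ a.s. Almost every path of $x$ is bounded. So the ordinary differential equation
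\[
r_t=\int_0^t\chi(x_s,r_s)|\sigma_s|^2ds
\]
has a unique solution, which is adapted and satisfies $r_\infty<\infty$. Put $u_t=-\theta(x_t,r_t)\sigma_t$; then $\en{u}<\infty$ a.s.

By It\^o's formula, $\cE_t(u)U(x_t,r_t)$ is a local martingale plus the integral of $\cE_t(u)|\sigma_t|^2\cL U(x_t,r_t)\,dt$. It is therefore a nonnegative supermartingale. For every stopping time $T\le\infty$,
\begin{equation}\label{super}
\int_\W\cE_T(u)U(x_T,r_T)\,d\wm\le U(x_0,0).
\end{equation}

We check that $\mu=\cE_\infty(u)\wm$ has mass one. In case (b), $\en{u}\le\int_0^\infty\theta^2dr$, and Novikov's criterion applies. In case (a), $r_t=\en{u}_t$. With $T_n=\inf\{t;\ r_t\ge n\}$, the variable $\cE_{T_n}(u)$ has mean one, and \eqref{super} gives
\[
\mu(\W)\ge1-\int_{\{T_n<\infty\}}\cE_{T_n}(u)\,d\wm\ge1-e^{-\kappa n/2}U(x_0,0)\longrightarrow1.
\]
Thus $\mu$ is a probability measure with F\"ollmer drift $u$. By \eqref{super} with $T=\infty$, the function $U_*(\log Y)$ is $\mu$-integrable, and so is $e^{\kappa\en{u}/2}$ in case (a). Apply Lemma~\ref{lreal} with $\alpha=0$ and $\ve=1$.
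\end{proof}

\begin{proof}[Proof of Proposition~\ref{pth}]
(i) Let $v\in\V_\kappa$. Since $(1-q)\sqrt\kappa=1$ and $(q-q^2)\kappa=\sqrt\kappa-1$,
\[
\Lambda^v=\bigl(\Lambda^{\sqrt\kappa\,v}\bigr)^{1-q}\bigl(e^{\kappa\en{v}/2}\bigr)^{q-q^2}.
\]
The numbers $q^2$, $1-q$ and $q-q^2$ are positive and sum to one, and $\ex[\Lambda^{\sqrt\kappa\,v}]\le1$. By \eqref{gir} and H\"older's inequality,
\begin{equation}\label{holder}
\int_\W F_-^{q^2}\,d\wm=\ex\bigl[\Lambda^vF_-(B^v)^{q^2}\bigr]\le\ex[F_-(B^v)]^{q^2}\,\ex\bigl[e^{\kappa\en{v}/2}\bigr]^{q-q^2}.
\end{equation}

(ii) Put $Y=(1+F_-)^p$ and $\delta=p-q^2>0$. Define
\[
U=\bigl(e^{\delta x/p}+e^{\delta\kappa r/2}\bigr)^{1/\delta},\qquad b=\frac{e^{\delta x/p}}{e^{\delta x/p}+e^{\delta\kappa r/2}},\qquad\theta=\frac{(1-q)b}{p},
\]
and $\chi=\theta^2$. Differentiation gives
\[
U_x=\frac bp\,U,\qquad U_{xx}=\frac{b^2+\delta b(1-b)}{p^2}\,U,\qquad U_r=\frac\kappa2(1-b)U.
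\]
Using $\kappa(1-q)^2=1$, we obtain
\begin{align*}
\cL U&=\frac{bU}{2p^2}\bigl\{b+\delta(1-b)-2(1-q)b-p+b(1-b)\bigr\}\\
&=-\frac{bU}{2p^2}\bigl\{(b-q)^2+\delta b\bigr\}\le0.
\end{align*}
Also $U\ge e^{\kappa r/2}$ and $U_*(\log Y)\ge Y^{1/p}=1+F_-$. So Lemma~\ref{lver}(a) provides an admissible drift in $\V_\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We prove (ii) first. If no drift in $\cC$ is admissible, then $S_F(\cC)=-\infty$ by definition. The classes $\V_\kappa$ with $\kappa<1$ are covered by Proposition~\ref{psmall}. Each remaining class is contained in $\V_1$. For an admissible drift $a$ in such a class, \eqref{gir} gives $\ex[\Lambda^ae^{F(B^a)}]=\ex[e^{F(B)}]$, and Propositions~\ref{plb} and \ref{pub} yield the formula.

For (i), we may assume $\kappa\ge1$ by Proposition~\ref{psmall}. With $q=1-\kappa^{-1/2}$, the inequality $\kappa<\kappa_F$ is equivalent to $q^2<p_F$. In this case Proposition~\ref{pth}(ii) gives an admissible drift, and part (ii) of the theorem applies. If $\kappa>\kappa_F$, then $\kappa>1$ and $p_F<q^2<1$, so no drift in $\V_\kappa$ is admissible by Proposition~\ref{pth}(i).
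\end{proof}

We close the section with comments on the critical case and on the proof.

\begin{rem}\label{rend}
(1) Fix $0<p<1$ and put $\kappa=(1-\sqrt p)^{-2}$. For $F=-\exp\{w^1(1)^2/(2p)\}$ we have $\kappa_F=\kappa$ and $F_-\notin L^p(\wm)$. By \eqref{holder}, the formula fails on $\V_\kappa$.

For an example in the other direction, let $c=\sqrt\kappa-1$, let $\tau(w)$ be the first time that $w^1(t)+ct=1$, and put $F=-e^{\kappa\tau/2}$. Recall that $e^{s\tau}$ is $\wm$-integrable if and only if $s\le c^2/2$. Since $c^2/\kappa=p$, again $\kappa_F=\kappa$. Let $v$ equal $(1,0,\dots,0)$ until the first time $T$ at which $B^1_t+\sqrt\kappa\,t=1$, and $0$ afterwards. Then $\tau(B^v)=\en{v}=T$ and $\ex[e^{\kappa T/2}]<\infty$. So $v\in\V_\kappa$ is admissible, and the formula holds on $\V_\kappa$. We do not give an integrability criterion for the critical case in general.

\noindent(2) Elementary feedback drifts have been used since \cite{bd} to pass from changes of measure to adapted shifts; see also \cite{zha,blt}. The relation between invertibility of a shift and the entropy identity in Lemma~\ref{lreal}(c) is studied in \cite{ust}. In Lemma~\ref{lreal} we switch to a finer approximation whenever the error reaches its allowance. The resulting almost sure bounds preserve both the integrability of $F_-$ and the exponential moments of the energy.

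\noindent(3) The use of H\"older's inequality in \eqref{holder} is the classical device for moments of exponential martingales \cite[Chapter~1]{kaz}; it also gives one half of the formula in \cite{chk}. Lemma~\ref{lver} follows the standard verification method of stochastic control. The explicit function $U$ shows that the exponent in \eqref{holder} is the critical one for each individual functional.
\end{rem}

\section{Application to Novikov's class and to bounded drifts}\label{sapp}

We now prove Theorem~\ref{ends}. Throughout this section $F$ is real-valued, so $\log\ex[e^{F(B)}]>-\infty$. By Theorem~\ref{main}(ii), the formula holds on $\V_1$, $\V_\infty$ or $\V_{b,0}$ if and only if that class contains an admissible drift.

For $v\in\V_1$, write $\Q=\Lambda^v\pr$ and $Z_t=\int_0^tv\cdot dB^v$. Under $\Q$, the process $Z$ is a continuous local martingale with quadratic variation $\en{v}_t$, and
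\begin{equation}\label{LZ}
\Lambda^v_t=\exp\bigl(-Z_t+\tfrac12\en{v}_t\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{ends}{\rm(i)}]
Suppose that $Y=1+\{\log(1+F_-)\}^\lambda$ is integrable for some $\lambda>1/2$. Choose $\gamma\in(1/2,\lambda)$ and put $C=(2\gamma-1)^{-1/2}$. With $m=e^x$ and $z=m(1+r)^{-\gamma}$, define
\[
V(m,r)=C(1+r)^{1/2}\sinh z,\qquad U=e^{r/2+V},\qquad\theta=mV_m,\qquad\chi=\theta^2.
\]
We have $U_x=mV_mU$ and $U_{xx}-U_x=m^2(V_m^2+V_{mm})U$. Hence
\[
\cL U=\tfrac12m^2U\bigl(V_{mm}+2V_m^2V_r\bigr).
\]
Since $z\cosh z\ge\sinh z$,
\begin{gather*}
V_m=C(1+r)^{1/2-\gamma}\cosh z,\qquad V_{mm}=C(1+r)^{1/2-2\gamma}\sinh z,\\
V_r\le-C\bigl(\gamma-\tfrac12\bigr)(1+r)^{-1/2}\sinh z.
\end{gather*}
Thus $\theta$ is bounded on strips, and $2V_m^2V_r\le-C^2(2\gamma-1)V_{mm}=-V_{mm}$. So $\cL U\le0$, and Lemma~\ref{lver}(a) applies with $\kappa=1$.

If $r\ge2m^{1/\lambda}$, then $U\ge\exp(m^{1/\lambda})$. If $r<2m^{1/\lambda}$, then $z\ge3^{-\gamma}m^{1-\gamma/\lambda}$, and $V\ge C\sinh z\ge m^{1/\lambda}$ for all large $m$. Consequently $1+F_-\le\exp(Y^{1/\lambda})\le C'U_*(\log Y)$ for a constant $C'$. The drift given by the lemma is therefore admissible.

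Conversely, let $v\in\V_1$ be admissible, and put $K=\ex[e^{\en{v}/2}]$. For $y\ge2$, let $T=\inf\{t;\ |Z_t|\ge y\}$. By \eqref{LZ}, $\ex_\Q[e^{Z_T}]=\ex[e^{\en{v}_T/2}]\le K$. As $\ex_\Q[Z_T]=0$, it follows that
\[
\ex_\Q|Z_T|\le2K,\qquad\ex_\Q\en{v}_T=\ex_\Q[Z_T^2]\le2Ky.
\]
So, outside an event of $\Q$-probability at most $4K/y$, we have $T=\infty$ and $\en{v}\le y^2$, and hence $\Lambda^v\le e^{y+y^2/2}\le e^{y^2}$. By \eqref{gir} and Markov's inequality,
\[
\wm\bigl(F_->e^{2y^2}\bigr)\le\frac{4K}y+e^{y^2}\pr\bigl(F_-(B^v)>e^{2y^2}\bigr)\le\frac{4K}y+e^{-y^2}\ex[F_-(B^v)].
\]
Thus $\wm(\log(1+F_-)>s)=O(s^{-1/2})$ as $s\to\infty$, and $\log(1+F_-)\in L^\lambda(\wm)$ for every $0<\lambda<1/2$.
\end{proof}

For the necessity in (ii) and (iii), we rearrange $F$ so that its very negative values are decided on shorter and shorter time intervals. Let $t_0=0$ and $t_j=t_{j-1}+4^{-j}$, and define
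\[
\xi(w)=\sum_{j=1}^\infty2^{-j}\ind_{\{w^1(t_j)\ge w^1(t_{j-1})\}}.
\]
Under $\wm$, this variable is uniformly distributed on $(0,1)$.

\begin{lem}\label{ldigit}
For every $v\in\V_\infty$ there is $g_0\in\cG$ such that
\[
\pr\bigl(\xi(B^v)\le2^{-n}\bigr)\ge2^{-n}e^{-g_0(n)},\qquad n\ge1.
\]
If $v\in\V_{b,0}$, then $g_0$ can be taken to be constant.
\end{lem}

\begin{proof}
Suppose that $\en{v}\le K$ a.s. Let $A_n$ be the event that the increments of the first component of $B^v$ over $[t_{j-1},t_j]$, $1\le j\le n$, are all negative, and let $A_0$ be the whole space. Then $\Q(A_n)=2^{-n}$, and $\xi(B^v)\le2^{-n}$ on $A_n$. Put
\[
\Delta_j=Z_{t_j}-Z_{t_{j-1}},\qquad\eta_j=\en{v}_{t_j}-\en{v}_{t_{j-1}},\qquad\bar\eta_j=\ex_\Q[\eta_j\mid A_j].
\]
Under $\Q$, the increments of $B^v$ after $t_j$ are independent of $\cF^B_{t_j}$. So, for $n\ge j$, the pair $(\Delta_j,\eta_j)$ has the same conditional law given $A_n$ as given $A_j$. In particular, $\sum_{j\le n}\bar\eta_j=\ex_\Q[\en{v}_{t_n}\mid A_n]\le K$.

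For every $s\in\R$,
\[
\ex_\Q\bigl[e^{s\Delta_j-s^2\eta_j/2}\mid A_j\bigr]\le2\,\ex_\Q\bigl[e^{s\Delta_j-s^2\eta_j/2}\mid A_{j-1}\bigr]\le2.
\]
Jensen's inequality and optimization in $s$ give $|\ex_\Q[\Delta_j\mid A_j]|\le c_j:=2\sqrt{\bar\eta_j}$. By \eqref{LZ} and Jensen's inequality again,
\[
\pr(A_n)=2^{-n}\ex_\Q\bigl[e^{Z_{t_n}-\en{v}_{t_n}/2}\mid A_n\bigr]\ge2^{-n}\exp\Bigl(-\frac K2-\sum_{j=1}^nc_j\Bigr).
\]

The sequence $\{c_j\}$ is square summable. Let $\{c_j^*\}$ be its nonincreasing rearrangement. Take $g_0(0)=K/2$, and let $g_0'$ be a nonincreasing $C^1$-function with $g_0'(0)=c_1^*$ and $g_0'(j)=c_j^*$ for $j\ge1$. Then $g_0\in\cG$ and $g_0(n)\ge K/2+\sum_{j\le n}c_j$, as required. If $|v|\le N$, then $c_j\le2N2^{-j}$ is summable, and a constant $g_0$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ends}{\rm(ii)} and {\rm(iii)}]
Conditions (A2) and (A3) depend only on the law of $F$. For sufficiency it is thus enough to find an admissible drift for $F$ itself. Under (A2), take the zero drift.

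Assume (A3), and write $\varphi=1+F_-$. By the Cauchy--Schwarz inequality there is $C\ge0$ with $g(y)\le C+y/2$ for all $y\ge0$. The function $Y=\varphi\,e^{C-g(\log\varphi)}$ is integrable, and $\log Y\ge\frac12\log\varphi\ge0$. Put $k(y)=g(2y)$, so that $k\in\cG$, and define
\[
U(x,r)=e^{x+k(x+r)},\qquad\theta(r)=2k'(r),\qquad\chi=1.
\]
With $k'$ and $k''$ evaluated at $x+r$, the concavity of $k$ gives
\[
\frac{\cL U}U=(1+k')\Bigl(\frac{k'}2-\theta\Bigr)+\frac{k''}2+k'\le(1+k')\Bigl(\frac32k'-\theta\Bigr)\le0.
\]
Moreover $U_*(\log Y)=Ye^{g(2\log Y)}\ge\varphi$. So Lemma~\ref{lver}(b) provides an admissible drift in $\V_\infty$.

For necessity, let $f:(0,1)\to\R$ be the nondecreasing quantile function of $F$ under $\wm$. The functional $f(\xi)$, defined arbitrarily on the null set $\{\xi=0\text{ or }1\}$, has the same law as $F$. Suppose that the formula holds for it on $\V_\infty$. Put $\psi=1+f_-$, a nonincreasing function. Then $\ex[\psi(\xi(B^v))]<\infty$ for some $v\in\V_\infty$.

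Take $g_0$ from Lemma~\ref{ldigit}. Set $\psi_0=0$, and $\psi_n=\psi(2^{-n})$ and $\pi_n=2^{-n}e^{-g_0(n)}$ for $n\ge1$. Since $\sum_{n\ge j}\pi_n\le2\pi_j$, the lemma yields
\[
\sum_{n\ge1}\psi_n\pi_n\le2\sum_{j\ge1}(\psi_j-\psi_{j-1})\,\pr\bigl(\xi(B^v)\le2^{-j}\bigr)\le2\,\ex[\psi(\xi(B^v))]<\infty.
\]
Let $g(y)=g_0(3y)$, which is in $\cG$. For $y\in(2^{-n},2^{-n+1})$ we have $\psi(y)\le\psi_n$, and either $\psi(y)\le e^{n/3}$ or $g(\log\psi(y))\ge g_0(n)$. Therefore
\[
\int_0^1\psi(y)e^{-g(\log\psi(y))}\,dy\le\sum_{n\ge1}\bigl(2^{-n}e^{n/3}+\psi_n\pi_n\bigr)<\infty.
\]
This is (A3). If the formula holds for $f(\xi)$ on $\V_{b,0}$, the same argument applies with a constant $g_0$, and the last display is (A2).
\end{proof}

\end{document}
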